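\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{assX}{Assumption X}
\newtheorem*{assY}{Assumption Y}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{When Can Local Linear Regression Be Made Proper?\\ Minimax Rates for Smooth Conditional Distributions\\ at Boundaries and Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local linear regression (LLR) estimate of a conditional distribution recovers the conditional mean of every bounded function of the outcome at the rate $n^{-2/(d+4)}$, everywhere on a convex support. It is a signed measure. This paper finds the best rate available to proper (probability-valued) estimators when the conditional density has two derivatives in the covariates and $\beta\le2$ derivatives in the outcome. For a scalar outcome, the smoothness threshold for keeping the LLR rate is $\beta=0$ in the interior, $\beta=1/2$ on a smooth boundary, and $\beta=2$ at an edge or a corner. Below each threshold we obtain the minimax rate up to constants. With a Lipschitz density, for example, the rate is $n^{-1/3}$ on a disc and $n^{-9/28}$ on a square. For densities bounded away from zero, we obtain the rate at every point of every convex support. The optimal procedure is in general a weighted empirical distribution whose nonnegative weights depend on the outcomes.

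\bigskip
\noindent\textbf{Keywords:} Boundary Bias, Minimax Rate, Negative Weights, Proper Distribution Estimator.
\end{abstract}

\section{Introduction}

This paper is about estimating a conditional distribution by a probability distribution. Let $Y$ be an outcome, let $X\in\mathbb{R}^d$ be a vector of covariates, and let $P(\cdot|x)$ be the law of $Y$ given $X=x$. An estimate of this law is often the first stage of a procedure that goes on to evaluate
\begin{align*}
\E[g(Y)\mid X=x]=\int g(y)\,P(dy|x)
\end{align*}
for regressands $g$ that are not known at the first stage. The \textit{local linear regression} (LLR) estimator suits this purpose, because one set of weights delivers the rate $n^{-2/(d+4)}$ for each bounded $g$. Near the boundary of the support some of these weights are negative. The estimate then cannot be sampled from, and it can assign negative probabilities.

We ask when a \textit{proper} estimator, meaning one whose value is a probability measure, can match LLR, and how accurate it can be when it cannot. The question arises from \cite{xie}, who establishes the convergence of the LLR distribution function uniformly in $y$ and over the whole of a convex support. That paper points out that LLR behaves better at the boundary than the Nadaraya--Watson estimator, while only the latter is proper.

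Several remedies have been proposed. \cite{hwy} reweight the Nadaraya--Watson estimator, and \cite{hansen} sets the negative LLR weights to zero. \cite{das} explain why both methods have difficulty at a boundary point. They take the positive part of the smoothed LLR density instead, and argue that this correction is asymptotically negligible if the true density is positive. None of these papers gives a lower bound for proper estimators.

Under the usual criteria no interesting lower bound exists. When the loss is a distance between laws, moving to a nearest probability measure at most doubles the error, and suitable corrections even reduce it \citep{gajek,cfg}. Properness therefore does not affect the rates in the minimax theory built on such losses, for example in \cite{lnb} and \cite{ktg}. These corrections, however, do not preserve the LLR rate for each bounded regressand. To capture that property we put the supremum over $g$ outside the expectation, as \cite{br} do in defining their plug-in property.

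Our first contribution is the minimax rate of proper estimators under this criterion, as a function of the smoothness in the outcome and of the shape of the support at $x$. There are two separate obstructions. One is present at every boundary point and concerns rough densities. The other is present only at edges and corners, comes from densities that vanish, and affects much smoother models. For a scalar outcome with a Lipschitz density, which is the amount of smoothness in $y$ used by \cite{xie}, the rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Location of $x$ & LLR & Best proper estimator\\
\hline
Interior or smooth boundary & $n^{-2/(d+4)}$ & $n^{-2/(d+4)}$\\
Face of codimension $2$ & $n^{-2/(d+4)}$ & $n^{-2(d+7)/((d+5)(d+6))}$\\
Face of codimension $3$ or more & $n^{-2/(d+4)}$ & $n^{-2/(d+5)}$\\
\hline
\end{tabular}
\end{center}

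Our second contribution is an estimator that attains the bounds. A version of the Das--Politis estimator is optimal at sufficiently sharp corners. At the other boundary points we use nonnegative weights on a window whose depth varies with the outcome, followed by a multiplicative slope correction. This is polynomially more accurate than any choice of nonnegative weights based on the covariates alone.

Section \ref{sec:model} describes the model and the geometry of the support. Sections \ref{sec:pos} and \ref{sec:gen} give the minimax rates for positive and for general densities. Section \ref{sec:est} constructs the estimators. Appendix \ref{sec:proofs} proves the results, and Appendix \ref{sec:prelim} collects auxiliary lemmas.

\section{Model and Assumptions}\label{sec:model}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $Y\in[0,1]^q$. The scalar case is $q=1$. We write $B(x,h)$ for the closed Euclidean ball.

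\begin{assX}[Distribution of $X$]
The covariates take values in a compact convex set $\X\subset\mathbb{R}^d$ with nonempty interior, on which their density lies in $[1/C_X,C_X]$.
\end{assX}

\begin{assY}[Conditional distribution of $Y|X$]
There is a conditional density with $0\le f(y|x)\le L$. For each $y$, the gradient $\nabla_xf(y|\cdot)$ is bounded by $L$ and is $L$-Lipschitz. For each $x$, the function $f(\cdot|x)$ is H\"older of order $\beta\in(0,2]$ with constant $L$. For $\beta>1$ this means that its gradient is bounded by $L$ and is H\"older of order $\beta-1$ with constant $L$.
\end{assY}

Both assumptions are in force throughout, and $L$ exceeds a constant that depends only on $q$. Let $\cP$ be the class of conditional densities in Assumption Y, and let $\cP^+$ be the subclass with $f\ge1/2$. The outcome enters the rates through
\begin{align*}
\gamma=q/\beta\ \ge 1/2,\qquad D=d+2+2\gamma .
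\end{align*}
The risk of a measure-valued estimator $\hat P$ at $x$ over a class $\mathcal F$ is
\begin{align*}
\cR(\hat P;\mathcal F,x)=\sup_{f\in\mathcal F}\ \sup_{|g|\le1}\left(\E_f\left[\Big(\int g\,d\hat P-\int g(y)f(y|x)\,dy\Big)^2\right]\right)^{1/2},
\end{align*}
where $g$ ranges over Borel functions. Let $R_n(x)$ and $R_n^+(x)$ be the infima of $\cR(\hat P;\cP,x)$ and $\cR(\hat P;\cP^+,x)$ over all proper estimators. These estimators may be nonlinear or randomized, may put mass anywhere, and may use the law of $X$.

The letters $c,C$ denote positive constants that depend on $d,q,\beta,L,C_X,\X$. They depend on $x$ only through conditions (N$_k$) and (V$_k$) below, when these are assumed. The symbol $\asymp$ means equality up to such constants, and $n$ is always taken large enough. The benchmark is the classical rate of \cite{stone}.

\begin{lemma}\label{lm:signed}
For both classes and all $x\in\X$, the minimax risk over signed measures is $\asymp n^{-2/(d+4)}$, and LLR attains it.
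\end{lemma}

For proper estimators the shape of $\X$ matters. We describe it by a local version of the minimal cap volume of \cite{bl}:
\begin{align*}
V(x,t,h)=\min_{|v|=1}\vol\{u\in\X\cap B(x,h): v^\top(u-x)\ge-t\},\qquad t,h>0.
\end{align*}
We say that $x$ has \textit{order} $k\in\{0,\dots,d\}$ if the following two conditions hold.
\begin{enumerate}[leftmargin=3.5em]
\item[(N$_k$)] There are linearly independent $v_1,\dots,v_k$ with $v_l^\top(u-x)\le0$ for all $u\in\X$ and all $l$.
\item[(V$_k$)] $V(x,t,h)\ge c\,t^kh^{d-k}$ whenever $h^2\le t\le h\le c$.
\end{enumerate}

\begin{lemma}\label{lm:geom}
\begin{enumerate}[label=(\roman*)]
\item $V$ is nondecreasing and continuous in $(t,h)$, and $V(x,st,sh)\ge s^dV(x,t,h)$ for $s\in(0,1]$. Condition (V$_d$) holds uniformly over $\X$.
\item Under (N$_k$), $V(x,t,h)\le Ct^kh^{d-k}$.
\item Interior points have order $0$. Points in the relative interior of a face of codimension $k$ of a polytope have order $k$. If $\X$ is a union of balls of a fixed radius, then (V$_1$) holds uniformly over $\X$ and boundary points have order $1$.
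\end{enumerate}
\end{lemma}

The last case covers intervals and all supports with a twice continuously differentiable boundary. Condition (N$_2$) says that the supporting hyperplane at $x$ is not unique.

\section{Minimax Rate for Positive Densities}\label{sec:pos}

For $\gamma>2$, let $r_n(x)$ be the solution $r$ of
\begin{align}\label{eq:rn}
nr^2\,V\big(x,\,r/\rho,\,\sqrt r\big)=1,\qquad\text{where }\rho=(r/n)^{1/D}.
\end{align}
The left side increases continuously and strictly from $0$ to $\infty$, so the solution is unique.

\begin{theorem}\label{thm:pos}
The following statements hold uniformly over $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma<2$, then $R_n^+(x)\asymp n^{-2/(d+4)}$. If $\gamma=2$, the same holds up to a factor $(\log n)^{2/(d+4)}$.
\item If $\gamma>2$, then $R_n^+(x)\asymp r_n(x)$.
\end{enumerate}
In case (ii), at a point of order $k$, we have $r_n(x)\asymp n^{-\alpha_k^+}$ with
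\begin{align*}
\alpha_k^+=\frac{2(D+k)}{(d+k+4)D-2k}.
\end{align*}
\end{theorem}

We have $\alpha_0^+=2/(d+4)$, while $\alpha_k^+<2/(d+4)$ for $k\ge1$ and $\gamma>2$. Every boundary point satisfies (N$_1$), and hence $r_n(x)\ge cn^{-\alpha_1^+}$ there. Thus, if $\beta<q/2$, properness has a polynomial cost at every boundary point of every convex support.

The threshold has a simple interpretation. At the bandwidth $h=n^{-1/(d+4)}$, the LLR window holds about $h^{-4}$ observations. Resolving the density to accuracy $h^2$ takes $h^{-2\gamma}$ cells in the outcome space. If $\gamma<2$, each cell holds many observations, and their positive weights absorb the negative ones. If $\gamma>2$, cancellation is possible only between the few observations with nearly equal outcomes. Equation \eqref{eq:rn} measures how much these near ties can achieve.

\section{Minimax Rate for General Densities}\label{sec:gen}

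We now allow the density to vanish. The next theorem is the main result.

\begin{theorem}\label{thm:gen}
Let $x$ have order $k$. Then $R_n(x)\asymp n^{-\alpha_k}$, where
\begin{align*}
\alpha_k=\begin{cases}
\dfrac{2}{d+4}, & k=0,\text{ or }k=1\text{ and }\gamma\le2,\\[2ex]
\dfrac{2(D+1)}{(d+5)D-2}, & k=1\text{ and }\gamma>2,\\[2ex]
\dfrac{2}{D+1}\max\left\{1,\dfrac{D+3}{d+k+4}\right\}, & k\ge2.
\end{cases}
\end{align*}
In the single case $k=1$, $\gamma=2$, the upper bound carries an extra factor $(\log n)^{2/(d+4)}$. The lower bound requires only (N$_k$), and the upper bound requires only (V$_k$).
\end{theorem}

On a smooth boundary, vanishing densities cost nothing extra. For $k\ge2$ they move the threshold from $\gamma=2$ to $\gamma=1/2$. Informally, a density that is nearly zero at $x$ can be located only to within $\rho^2=n^{-2/(D+1)}$. A proper estimator may ignore the outcomes where this happens, at the cost of a bias $\rho^2$. If it aims for a smaller bias $r$, it must rely on the observations within depth $r$ of the face, at the cost of a variance $\rho^2/(nr^{(d+k)/2})$. The two options give the two terms in the maximum.

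\begin{corollary}\label{cor:scalar}
Let $q=1$. If some point $x$ has more than one supporting hyperplane, then a proper estimator attains the LLR rate at $x$ if and only if $\beta=2$. If $\beta=1$, then
\begin{align*}
\sup_{x\in\X}R_n(x)\asymp\begin{cases}
n^{-2/(d+4)}, & \X\text{ is a union of balls of a fixed radius},\\
n^{-9/28}, & \X\text{ is a polygon in }\mathbb{R}^2,\\
n^{-2/(d+5)}, & \X\text{ is a polytope and }d\ge3.
\end{cases}
\end{align*}
\end{corollary}

For $q=\beta=1$, the laws used in the lower bound at a corner have infinitely differentiable distribution functions $F(y|x)$, whose second derivatives are bounded uniformly in $n$. With a uniform design they satisfy the assumptions of \cite{xie}. So the loss occurs within the model of that paper, and no correction of LLR can avoid it. The loss concerns the totality of bounded regressands. For the indicators $\one\{Y\le y\}$ alone, rearrangement preserves the LLR rate \citep{cfg}.

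We do not know whether the logarithm at $\gamma=2$ in Theorems \ref{thm:pos} and \ref{thm:gen} is necessary.

\section{Optimal Proper Estimators}\label{sec:est}

The construction has two ingredients. The first is a smoothed LLR fit. Given a bandwidth $H$, divide $[0,1]^q$ into cubic \textit{cells} of side $\eta=1/\lceil H^{-2/\beta}\rceil$. Let $G(y,y')$ be the kernel of the $L_2$ projection onto the functions that are affine on each cell. Put $\bm\xi_i=(1,(X_i-x)^\top/H)^\top\one\{|X_i-x|\le H\}$ and
\begin{align}\label{eq:llr}
\bm a_i=\Big(\sum_l\bm\xi_l\bm\xi_l^\top\Big)^{-1}\bm\xi_i,\qquad
\begin{pmatrix}\hat f(y)\\ H\,\widehat{\nabla f}(y)\end{pmatrix}=\sum_i\bm a_i\,G(y,Y_i).
\end{align}

The second is a family of nonnegative balancing weights, in the spirit of \cite{hwy} and \cite{zub}. Given a target accuracy $r$ and a depth $t$, let $w(t)$ minimize $\max_iw_i$ subject to
\begin{align}\label{eq:lp}
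w_i\ge0,\qquad\sum_iw_i=1,\qquad w_i=0\text{ if }|X_i-x|>\sqrt r,\qquad\Big|\sum_iw_i(X_i-x)\Big|\le t.
\end{align}
Among several minimizers we take the one of least Euclidean norm.

The estimator has tuning parameters $r$, $\rho$, $m_0$, $p\in\{1,2\}$ and a small constant $\varepsilon>0$. Split the sample into parts $I_1,I_2,I_3$ of size $\lfloor n/3\rfloor$.
\begin{enumerate}
\item From $I_3$, compute $\hat f$ with $H=\rho^{p/2}$. Let $M(y)$ be $\hat f(y)$ truncated to $[m_0,L]$, and set the depth
\begin{align*}
t(y)=\varepsilon\,r\,M(y)^{1/p}/\rho .
\end{align*}
\item From the covariates in $I_1$, compute $w(t(y))$ and $\tau(y)=\sum_{i\in I_1}w_i(t(y))(X_i-x)$.
\item From $I_2$, compute $\widehat{\nabla f}$ with $H=\rho$, and set $\Delta(y)=\tau(y)^\top\widehat{\nabla f}(y)/M(y)$.
\item Let $\hat P$ be the following measure, normalized to have mass one:
\begin{align}\label{eq:T}
T=\sum_{i\in I_1}w_i(t(Y_i))\,\big(1-\Delta(Y_i)\big)_+\,\delta_{Y_i}.
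\end{align}
\end{enumerate}
If a step is undefined or $T=0$, let $\hat P$ be uniform. The factor $1-\Delta$ is a multiplicative bias correction, an idea found in \cite{jln}. Here the slope estimate may be far from consistent, and what matters is that its bias is small.

We use three tunings.
\begin{enumerate}[label=(\Alph*)]
\item For $\cP^+$ and any $x$: $p=1$, $m_0=1/2$, and $r=r_n(x)$ if $\gamma>2$.
\item For $\cP$ under (V$_1$): $p=1$, $m_0=\rho$, and $r=n^{-\alpha_1^+}$ if $\gamma>2$.
\item For $\cP$ under (V$_k$) with $2\le k\le1+2\gamma$: $p=2$, $\rho=n^{-1/(D+1)}$, $m_0=\rho^2$, and $r=(\rho^2/n)^{2/(d+k+4)}=n^{-\alpha_k}$.
\end{enumerate}
In (A) and (B) we take $\rho=(r/n)^{1/D}$ if $\gamma>2$. We take $r=\rho^2=n^{-2/(d+4)}$ if $\gamma<2$, and $r=\rho^2=(\log n/n)^{2/(d+4)}$ if $\gamma=2$.

\begin{theorem}\label{thm:upper}
If $\varepsilon$ is a small enough constant, then in each of the cases (A)--(C) the risk of $\hat P$ at $x$ over the stated class is at most $Cr$.
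\end{theorem}

At the remaining corners, $k>1+2\gamma$, the positive-part construction of \cite{das} suffices.

\begin{theorem}\label{thm:clip}
Compute $\hat f$ in \eqref{eq:llr} with $H=n^{-1/(D+1)}$, and let $\check P$ have density proportional to $\hat f_+$ (uniform if this is undefined). Then $\sup_{x\in\X}\cR(\check P;\cP,x)\le Cn^{-2/(D+1)}$.
\end{theorem}

The dependence of the weights in \eqref{eq:T} on the outcomes is essential. The Nadaraya--Watson, Hall--Wolff--Yao and Hansen weights are all covered by the next lemma, and its exponent is smaller than $\alpha_k$ for every $k\ge1$ and every $\beta$.

\begin{lemma}\label{lm:linear}
Let (N$_k$) hold. If $w$ is a probability vector that depends only on the covariates, then $\cR(\sum_iw_i\delta_{Y_i};\cP^+,x)\ge cn^{-2/(d+k+4)}$.
\end{lemma}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{sec:proofs}

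Fix a smooth $\varphi:\mathbb{R}^d\to[0,1]$ supported in the unit ball with $\varphi(0)=1$. Fix a nonzero smooth $b:\mathbb{R}^q\to[0,1]$ with compact support in $(0,1)^q$. Given cells of side $\eta$, let $b_j$ be $b$ translated and dilated to the $j$th cell. A sum $\sum_js_jb_j$ has $\beta$-H\"older constant at most $C\eta^{-\beta}\max_j|s_j|$.

Under (N$_k$), let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_k$. For $u\in\X$,
\begin{align}\label{eq:normal}
-\sum_lv_l^\top(u-x)=\sum_l|v_l^\top(u-x)|\ge c|\Pi(u-x)|.
\end{align}
Define $\ell(u)=c_0\big(|u-x|^2-\sum_lv_l^\top(u-x)\big)$, with $c_0>0$ so small that $\ell$ and its first two derivatives are at most $1/4$ in norm on $\X$. Then
\begin{align}\label{eq:ell}
\ell(x)=0,\qquad\ell(u)\ge c|\Pi(u-x)|,\qquad\vol\{u\in\X:\ell(u)\le s\}\le Cs^{(d+k)/2}.
\end{align}

\begin{proof}[Proof of Lemma \ref{lm:signed}]
Take $H=n^{-1/(d+4)}$. On the event of Lemma \ref{lm:llr}, give $Y_i$ the first coordinate of $\bm a_i$ as its weight. Off that event, use the zero measure. The weights reproduce affine functions, and $u\mapsto\int g(y)f(y|u)dy$ is within $CH^2$ of an affine function on $\X\cap B(x,H)$. So the conditional bias is $O(H^2)$ and the conditional variance is $O(1/(nH^d))$.

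For the lower bound, compare the densities $1$ and $1+\delta H^2\varphi((u-x)/H)\cos(2\pi y_1)$. For small $\delta$ both lie in $\cP^+$, and the $\chi^2$ divergence between the laws of the sample is at most $C\delta^2$. The means of $\cos(2\pi y_1)$ at $x$ differ by $\delta H^2/2$. Le Cam's two-point bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:geom}]
(i) Monotonicity is clear. The contraction about $x$ with ratio $s$ maps each cap with parameters $(t,h)$ into the cap with the same direction and parameters $(st,sh)$. This gives the scaling inequality, and continuity follows. For $t\le h\le1$, each cap contains $\X\cap B(x,t)$, which contains a copy of $\X$ contracted by a factor $ct$.

(ii) For $k\ge1$, take $v$ proportional to $\sum_lv_l$ and use \eqref{eq:normal}. The case $k=0$ is trivial.

(iii) Condition (N$_k$) is clear in each case. If $Z\subset\X\cap B(x,h)$ is symmetric about a point of $B(x,t)$, then every cap contains half of $Z$. Near a point in the relative interior of a face, $\X-x$ is the orthogonal product of $\mathbb{R}^{d-k}$ and a $k$-dimensional cone with nonempty interior. Take for $Z-x$ the product of the centered ball of radius $h/2$ and a ball of radius $ct$ that lies in the cone within distance $t/2$ of its apex. The same choice covers interior points.

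Finally, let $x\in B(x_0,s_0)\subset\X$, and let $e$ be a unit vector pointing from $x$ to $x_0$. Take
\begin{align*}
Z=\{x+se+u:\ t/4\le s\le t/2,\ u\perp e,\ |u|\le ch\}.
\end{align*}
For small $h$, the squared distance from a point of $Z$ to $x_0$ is at most $s_0^2-s_0t/4+c^2h^2$. Since $t\ge h^2$, this is at most $s_0^2$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
The upper bounds are case (A) of Theorem \ref{thm:upper}. The lower bound in (i) is Lemma \ref{lm:signed}, and the exponents are computed in Lemma \ref{lm:rn}. It remains to prove the lower bound in (ii).

Let $r=r_n(x)$, let $\rho$ be as in \eqref{eq:rn}, and put $t=r/\rho$ and $\lambda=r/\rho^2=n\rho^{d+2\gamma}$. By Lemma \ref{lm:rn}, $\lambda\le n^{-c}$ and $nr^{(d+4)/2}\ge c$. Use the cells for $H=\rho$. Their number $K$ is at most a power of $n$ and satisfies
\begin{align}\label{eq:K}
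K\asymp n\rho^d/\lambda,\qquad Kr^2\ge c/\lambda\to\infty .
\end{align}
Fix a proper $\hat P$ with risk $\cR$, and let $\Phi_j=\int b_j\,d\hat P$. Properness gives $\Phi_j\ge0$ and $\sum_j\Phi_j\le1$.

\bigskip\noindent\textbf{Step 1.} We construct a positive quadratic with small sublevel sets. Let $v$ attain $V(x,t,\sqrt r)$. Let $s_0\ge0$ be the maximum of $v^\top(u-x)$ over $\mathcal K=\X\cap B(x,\sqrt r)$, attained at $u^*$. Put $A(u)=s_0-v^\top(u-x)$ and
\begin{align*}
Q(u)=1+\frac{A(u)}{s_0+t}+\frac{|u-x|^2}{r}.
\end{align*}
Then $Q(x)\le2$, and $Q\ge1$ on $\mathcal K$. If $u\in\X$ and $z=|u-x|/\sqrt r>1$, convexity gives $v^\top(u-x)\le s_0z$, so $Q(u)\ge2-z+z^2\ge1+z$.

Suppose $u\in\X$ and $Q(u)\le\Lambda$, where $\Lambda\ge1$. Then $u'=x+(u-x)/\Lambda$ lies in $\mathcal K$, and $A(u')\le2(s_0+t)$. Hence $(u'+u^*)/2$ lies in $\mathcal K\cap\{A\le s_0+t\}$, which is the minimal cap. By \eqref{eq:rn},
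\begin{align}\label{eq:sub}
\vol\{u\in\X:Q(u)\le\Lambda\}\le(2\Lambda)^d/(nr^2).
\end{align}

\bigskip\noindent\textbf{Step 2.} We define a prior. Let $\psi(u)=\delta r\varphi((u-x)/\rho)$ and $\tilde\psi=Q\psi$. Let $\sigma_j,\tilde\sigma_j$ be independent random signs, and put $g=\sum_j\sigma_jb_j$, $\tilde g=\sum_j\tilde\sigma_jb_j$ and
\begin{align*}
f(y|u)=1+\psi(u)\Big(g(y)-\int g\Big)+\tilde\psi(u)\Big(\tilde g(y)-\int\tilde g\Big).
\end{align*}
As a polynomial in $(u-x)/\rho$, the function $rQ$ has coefficients bounded by $2\rho^2$. So the derivatives of $\psi$ and $\tilde\psi$ of order $l\le2$ are at most $C\delta\rho^{2-l}$. Since $\eta^\beta\asymp\rho^2$, a small constant $\delta$ ensures $f\in\cP^+$ and $f\le2$.

From now on $\E$ includes the prior. Let $b_*=\int b^2-K^{-1}(\int b)^2$, which lies in $[\frac12\int b^2,1]$. The prior means of $\int gf(\cdot|x)$ and $\int\tilde gf(\cdot|x)$ are $\delta rb_*$ and $Q(x)\delta rb_*$. The risk bound holds for each value of the signs, so
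\begin{align}\label{eq:two}
\E\sum_j\sigma_j\Phi_j\ge\delta rb_*-\cR,\qquad\E\sum_j\tilde\sigma_j\Phi_j\le2\delta r+\cR.
\end{align}

\bigskip\noindent\textbf{Step 3.} We replace the signs by their posterior means. Put
\begin{align*}
S_j=\sum_i\psi(X_i)b_j(Y_i),\qquad\tilde S_j=\sum_i\tilde\psi(X_i)b_j(Y_i),\qquad\kappa=\frac1K\sum_i\tilde\psi(X_i).
\end{align*}
Given the data and all other signs, the mean of $\sigma_j$ is the hyperbolic tangent of half the log likelihood ratio. By the mean value theorem, half the log likelihood ratio equals
\begin{align*}
\sum_i\psi(X_i)\Big(b_j(Y_i)-\int b_j\Big)\Big/\zeta_i\qquad\text{for some }\zeta_i\in[1/2,2].
\end{align*}
Hence this conditional mean is at most $2S_j$. In the same way, since $\int b_j\le1/K$, the conditional mean of $\tilde\sigma_j$ is at least
\begin{align*}
\tanh(\tilde S_j/2-2\kappa)\ge\tfrac13\min(\tilde S_j,1)-2\kappa .
\end{align*}
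By \eqref{eq:K}, $\E\kappa\le C\delta n\rho^{d+2}/K\le C\delta r$. Using $\Phi_j\ge0$ and $\sum_j\Phi_j\le1$ in \eqref{eq:two}, we obtain
\begin{align}\label{eq:post}
\E\sum_j\Phi_jS_j\ge\frac{\delta rb_*-\cR}{2},\qquad\E\sum_j\Phi_j\min(\tilde S_j,1)\le C_1(\delta r+\cR).
\end{align}

\bigskip\noindent\textbf{Step 4.} We show that \eqref{eq:post} forces $\cR\ge cr$. Fix $\Lambda\ge1$, and let $N_j$ count the $i$ with $Q(X_i)\le\Lambda$ and $Y_i$ in cell $j$. These observations contribute at most $\delta rN_j$ to $S_j$. The contribution $S$ of the others satisfies $\Lambda S\le\tilde S_j$, and either $\Lambda S\le1$ or $S\le\Lambda S^2$. Therefore
\begin{align}\label{eq:split}
S_j\le\delta rN_j+\min(\tilde S_j,1)/\Lambda+\Lambda S_j^2 .
\end{align}
Given the signs, $S_j/r$ is bounded by a binomial variable with mean at most $Cn\rho^d/K\le C$. Thus $\E e^{S_j/r}\le C$, and $\E\max_jS_j^2\le Cr^2\log^2n=o(r)$.

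By \eqref{eq:sub} and \eqref{eq:K}, $N_j$ is conditionally binomial with mean at most $C\Lambda^d/(Kr^2)\le1$. So $\E\sum_jN_j^2\le C\Lambda^d/r^2$. Lemma \ref{lm:signs} gives $(\E\sum_j\Phi_j^2)^{1/2}\le\cR+2/\sqrt K=\cR+o(r)$. Multiply \eqref{eq:split} by $\Phi_j$, sum over $j$, and apply \eqref{eq:post} and the Cauchy--Schwarz inequality:
\begin{align*}
\frac{\delta rb_*-\cR}{2}\le C\Lambda^{d/2}\cR+\frac{C_1(\delta r+\cR)}{\Lambda}+o(r).
\end{align*}
Choose the constant $\Lambda$ so that $C_1/\Lambda\le b_*/4$. Then $\cR\ge cr$. All the estimates are uniform in $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
We begin with the upper bounds. For $k=0$, take $r=n^{-2/(d+4)}$ and the estimator $\sum_iw_i(r)\delta_{Y_i}$. Its conditional bias is $O(r)$ by \eqref{eq:lp}. Its conditional variance is $O(1/(nr^{d/2}))=O(r^2)$ on the event of Lemma \ref{lm:weights}. For $1\le k\le1+2\gamma$, use cases (B) and (C) of Theorem \ref{thm:upper}. For $k>1+2\gamma$ we have $\alpha_k=2/(D+1)$, and Theorem \ref{thm:clip} applies.

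For $k\le1$, the lower bounds follow from Lemma \ref{lm:signed}, Theorem \ref{thm:pos} and Lemma \ref{lm:rn}, because $\cP^+\subset\cP$. Now let (N$_k$) hold with $k\ge2$. Put $\rho=n^{-1/(D+1)}$ and $r=n^{-\alpha_k}$, so that
\begin{align}\label{eq:rcorner}
r\le\rho^2,\qquad nr^{(d+k+4)/2}\le\rho^2 .
\end{align}
The argument uses four levels of the density. Outside a rare event, the mean of a nonnegative statistic is nearly log-convex across the levels $0,r,2r$, so it cannot be nearly proportional to the level. An accurate estimator must therefore be large on the rare event. This gives it a large variance at the fourth level, $3\rho^2$. The last step is a change of measure like that in the constrained risk inequality of \cite{brownlow}. For a related obstruction to nonnegative unbiased estimation, see \cite{jt}.

\bigskip\noindent\textbf{Step 1.} We define a prior. Fix smooth densities $f_0,f_1$ with disjoint compact supports in $(0,1)^q$, such that $f_1\ge1$ on a cube $J$. Use those cells for $H=\rho$ that lie in $J$. Their number is $K\asymp\rho^{-2\gamma}=n\rho^{d+3}$. Let $\sigma_j$ be independent and uniform on $\{s_0,s_1,s_2,s_3\}=\{0,r,2r,3\rho^2\}$, and set
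\begin{align*}
f(y|u)=(1-\ell(u))f_0(y)+\ell(u)f_1(y)+\delta\varphi\Big(\frac{u-x}{\rho}\Big)\sum_j\sigma_j\Big(b_j(y)-f_0(y)\int b_j\Big).
\end{align*}
For a small constant $\delta$, the total coefficient of $f_0$ is in $[1/2,1]$ and $f\in\cP$.

Fix a proper $\hat P$ with risk $\cR$. Let $\Phi_j=\int b_j\,d\hat P\ge0$ and $\mu_e=\sum_j\E[\Phi_j\mid\sigma_j=s_e]$. On $J$ we have $f(\cdot|x)=\delta\sum_j\sigma_jb_j$. The risk bound for the regressand $\sum_j\one\{\sigma_j=s_e\}b_j$ gives
\begin{align}\label{eq:mu}
|\mu_e-e\bar r|\le4\cR\quad(e=0,1,2),\qquad\text{where }\bar r=\delta r\sum_j\int b_j^2\asymp r .
\end{align}
Lemma \ref{lm:signs} gives
\begin{align}\label{eq:second}
\Big(\E\sum_j\Phi_j^2\Big)^{1/2}\le\cR+C\rho^2/\sqrt K=\cR+o(r).
\end{align}
Indeed, $\rho^2/\sqrt K\asymp\rho^{2+\gamma}$, while $r=\rho^{2\max\{1,(D+3)/(d+k+4)\}}$ and $(D+3)/(d+k+4)<1+\gamma/2$.

\bigskip\noindent\textbf{Step 2.} We bound the rare event. Fix $j$ and all $\sigma_l$ with $l\ne j$. Let $\pi_e(y,u)$ be the joint density of one observation when $\sigma_j=s_e$. Since the density is affine in $\sigma_j$, there is a function $z$ with $|z|\le1$ and
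\begin{align*}
\pi_0=(1-z)\pi_1,\qquad\pi_2=(1+z)\pi_1,\qquad\pi_3-\pi_1=\frac{3\rho^2-r}{r}\,z\,\pi_1 .
\end{align*}
Let $\nu$ be the measure with density $\pi_1^2/\pi_3$. It is well defined because $\pi_3>0$ wherever $\pi_1>0$. Writing $z_i=z(Y_i,X_i)$, we claim that
\begin{align}\label{eq:rare}
\nu^{\otimes n}\Big(\sum_iz_i^2>1/2\Big)\le C/K .
\end{align}

The function $z$ vanishes unless $|u-x|\le\rho$ and $y$ lies in cell $j$ or in the support of $f_0$. In cell $j$, write $\chi=\delta\varphi((u-x)/\rho)b_j(y)\in[0,\delta]$. Then
\begin{align*}
z=\frac{r\chi}{\ell f_1+r\chi}\le\frac{r}{\ell+r},\qquad
\frac{z^2\pi_1^2}{\pi_3}\le\frac{Cr^2\chi^2}{\ell f_1+3\rho^2\chi}\le Cr^2\min\Big\{\frac{\delta^2}{\ell},\frac1{\rho^2}\Big\}.
\end{align*}
On the support of $f_0$, $z^2\pi_1^2/\pi_3\le C\delta^2r^2f_0/K^2$. Hence, for $m\ge1$,
\begin{align*}
n\int z^{2m}d\nu\le\frac{Cnr^2}{K}\int_{\X\cap B(x,\rho)}\min\Big\{\frac{\delta^2}{\ell},\frac1{\rho^2}\Big\}\Big(\frac{r}{\ell+r}\Big)^{2m-2}du+C\delta^2\frac{r^2}{\rho^4}\,\frac{\rho}{K}.
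\end{align*}
Because $k\ge2$, \eqref{eq:ell} gives $\int_{\X\cap B(x,\rho)}\ell^{-s}\le C\rho^{d-s}$ for $s=1$ and $s=3/2$. It also gives $\int_\X(r/(\ell+r))^{2m-2}\le Cr^{(d+k)/2}$ once $2m-2>d$. Fix such an $m$ with $m\ge8\gamma$. Using $(r/(\ell+r))^2\le(r/\ell)^{1/2}$ and \eqref{eq:rcorner}, we get
\begin{align*}
n\int z^2d\nu\le C\delta^2\frac{r^2}{\rho^4},\qquad n\int z^4d\nu\le C\rho^{1/2},\qquad n\int z^{2m}d\nu\le\frac CK .
\end{align*}
The total mass of $\nu$ is $1+\int(\pi_3-\pi_1)^2/\pi_3$. By the first bound it lies in $[1,1+C/n]$. So it suffices to prove \eqref{eq:rare} after normalizing $\nu$, and the three bounds remain valid. For small $\delta$, the mean of $\sum_iz_i^2$ is at most $1/4$. By Rosenthal's inequality, its $m$th absolute central moment is at most
\begin{align*}
Cn\int z^{2m}d\nu+C\Big(n\int z^4d\nu\Big)^{m/2}\le C/K+C\rho^{m/4}\le C/K .
\end{align*}
Markov's inequality proves \eqref{eq:rare}.

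\bigskip\noindent\textbf{Step 3.} We compare the four levels. Let $\mathcal L_e=\prod_i\pi_e(Y_i,X_i)$, and let $\E_e$ be the corresponding expectation. If $\sum_iz_i^2\le1/2$, then
\begin{align*}
\mathcal L_0\mathcal L_2=\mathcal L_1^2\prod_i(1-z_i^2)\ge\mathcal L_1^2/2 .
\end{align*}
On this event use $\Phi_j\mathcal L_1\le\sqrt2\,(\Phi_j\mathcal L_0)^{1/2}(\Phi_j\mathcal L_2)^{1/2}$, which is where $\Phi_j\ge0$ is needed. On its complement write $\Phi_j\mathcal L_1=(\Phi_j^2\mathcal L_3)^{1/2}(\mathcal L_1^2/\mathcal L_3)^{1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:rare} give
\begin{align*}
\E_1\Phi_j\le\big(2\,\E_0\Phi_j\,\E_2\Phi_j\big)^{1/2}+\big(C\,\E_3\Phi_j^2/K\big)^{1/2}.
\end{align*}
Average over the other $\sigma_l$, sum over $j$, and apply the Cauchy--Schwarz inequality again. Since $\E[\Phi_j^2\mid\sigma_j=s_3]\le4\E\Phi_j^2$, this yields $\mu_1\le(2\mu_0\mu_2)^{1/2}+C(\E\sum_j\Phi_j^2)^{1/2}$. By \eqref{eq:mu} and \eqref{eq:second},
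\begin{align*}
\bar r-4\cR\le\big(8\cR(2\bar r+4\cR)\big)^{1/2}+C\cR+o(r).
\end{align*}
This fails if $\cR/\bar r$ is below a small constant. Hence $\cR\ge cr$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scalar}]
The exponent $\alpha_2=2(D+3)/((D+1)(d+6))$ is strictly decreasing in $\gamma$ and equals $2/(d+4)$ at $\gamma=1/2$. So the first claim follows from Theorem \ref{thm:gen} under (N$_2$) and from Theorem \ref{thm:clip}. For the second, put $\gamma=1$ in Theorem \ref{thm:gen}. By Lemma \ref{lm:geom}, (V$_1$) holds uniformly in the first case. In the other two cases (V$_d$) holds uniformly, and a vertex satisfies (N$_d$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In all cases $cn^{-2/(d+4)}\le r\le\rho^2\le n^{-c}$ and $m_0\ge\rho^p$; for (A) and (B) with $\gamma>2$, see Lemma \ref{lm:rn}. Taking $\varepsilon\le1/L$, we have $\varepsilon r\le t(y)\le r/\rho\le\sqrt r$. We abbreviate $f(y|x)$ and $\nabla_xf(y|x)$ to $f$ and $\nabla f$. We work on the event of Lemma \ref{lm:llr} for $I_2$ and $I_3$. Each event discarded in this proof has probability $O(n^{-2})$. Such events are negligible because the error of $\hat P$ never exceeds $2$.

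\bigskip\noindent\textbf{Step 1.} We show that, with probability $1-O(n^{-2})$,
\begin{align}\label{eq:slope}
\sup_y|\widehat{\nabla f}(y)|\le C\rho^p/r .
\end{align}
Let $N=n\rho^{d+2\gamma}$. By Lemma \ref{lm:llr}, $|\widehat{\nabla f}(y)|$ is at most $C/(\rho N)$ times the number of $i\in I_2$ with $X_i\in B(x,\rho)$ and $Y_i$ in the cell of $y$. This count is binomial with mean at most $CN$, and there are polynomially many cells.

In (A) and (B) with $\gamma\le2$, we have $N\ge\log n$. With the required probability all counts are then at most $CN$, and \eqref{eq:slope} follows from $r=\rho^2$. In (A) and (B) with $\gamma>2$, we have $N=r/\rho^2\le n^{-c}$. A count reaches $l$ with probability at most $(CN)^l$. So all counts are at most a constant, and \eqref{eq:slope} follows again.

In (C), $N=\rho^{-3}$. By Lemma \ref{lm:llr} and Bernstein's inequality, $\rho\widehat{\nabla f}(y)$ is within $\rho$ of its conditional mean except with probability $Ce^{-c/\rho}$. That mean is $O(\rho)$. The function is affine on each cell, so a union bound over the vertices of the cells gives $\sup_y|\widehat{\nabla f}(y)|\le C\le C\rho^2/r$.

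Under \eqref{eq:slope}, $|\Delta|\le t|\widehat{\nabla f}|/M\le C\varepsilon\rho^{p-1}M^{1/p-1}\le C\varepsilon$. Fix $\varepsilon$ so that $|\Delta|\le1$. The positive part in \eqref{eq:T} is then inactive.

\bigskip\noindent\textbf{Step 2.} We show that, with probability $1-O(n^{-2})$,
\begin{align}\label{eq:maxw}
\max_iw_i(t(y))\le Cr^2/M(y)\qquad\text{for all }y .
\end{align}
Since $M/r^2\ge1/r$, by Lemma \ref{lm:weights} it suffices to check that $nr^2V(x,t,\sqrt r)\ge cM$ for every $M\in[m_0,L]$ and the corresponding depth $t$. By Lemma \ref{lm:geom}(i), the factor $\varepsilon$ changes $V$ by at most a constant factor.

In (A), $M\asymp1$ and $t\asymp r/\rho$. The inequality follows from \eqref{eq:rn} if $\gamma>2$, and from (V$_d$) if $\gamma\le2$. In (B), the tuning satisfies $nr^{(d+5)/2}\ge\rho$, so
\begin{align*}
nr^2V\ge cnr^2\,t\,r^{(d-1)/2}\ge cM\,nr^{(d+5)/2}/\rho\ge cM .
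\end{align*}
In (C), $t^k\ge ct^2r^{k-2}$, so $nr^2V\ge cM\,nr^{(d+k+4)/2}/\rho^2=cM$.

\bigskip\noindent\textbf{Step 3.} We control the pilot estimate. From now on expectations are conditional on all covariates. Let $e=|M-f|$. We claim that, for every $y$,
\begin{align}\label{eq:pilot}
\E\big[e^2M^{2/p-2}\big]\le C\rho^2 .
\end{align}
In all cases $e\le|\hat f-f|+\rho^p$.

For $p=1$, Lemma \ref{lm:llr} with $H=\sqrt\rho$ gives $\E e^2\le C\rho^2+C/(n\rho^{d/2+\gamma})$. The last term is $O(\rho^2)$, because $n\rho^{d+2\gamma}\ge r/\rho^2$ implies $(n\rho^{d/2+\gamma+2})^2\ge nr\rho^2\ge nr^2\ge1$.

For $p=2$, put $f^*=\max(f,\rho^2)$. By Lemma \ref{lm:llr}, $\hat f$ has bias $O(\rho^2)$, summands $O(\rho^3)$, and variance at most $C(f+\rho)\rho^3\le C\rho^2f^*$. Hence $\E e^4\le C(\rho^2f^*)^2$. If $M<f^*/2$, then $f^*=f$ and $e>f^*/2$. Since $M\ge\rho^2$, we always have
\begin{align*}
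\frac{e^2}{M}\le\frac{2e^2}{f^*}+\frac{4e^4}{\rho^2(f^*)^2},
\end{align*}
and \eqref{eq:pilot} follows.

Let $\bar f(y)=\sum_{i\in I_1}w_i(t(y))f(y|X_i)$. Taylor's theorem and \eqref{eq:lp} give
\begin{align}\label{eq:fbar}
\bar f=f+\tau^\top\nabla f+O(r),\qquad|\tau|\le t .
\end{align}
Put $W=t|\bar f-M|/M$. Then $W\le te/M+Ct^2/M$, and $t^2/M\le Cr^2/\rho^2\le Cr$. By \eqref{eq:pilot} and $t\ge\varepsilon r$,
\begin{align}\label{eq:W}
\E W^2\le Cr^2,\qquad t\bar f/M\le t+W,\qquad\E[\bar f/M]\le C .
\end{align}

\bigskip\noindent\textbf{Step 4.} We bound the error. Let $\bar\Delta$ be the mean of $\Delta$ over the outcomes in $I_2$. By Lemma \ref{lm:llr}, $\bar\Delta=\tau^\top(\nabla f+O(\rho))/M$. For $|g|\le1$, write $\int g\,dT-\int gf=A_1-A_2+A_3$, where
\begin{align*}
A_1=\int g\,dT-\int g\bar f(1-\Delta),\qquad A_2=\int g\bar f(\Delta-\bar\Delta),\qquad A_3=\int g\big(\bar f(1-\bar\Delta)-f\big).
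\end{align*}

Given $I_2$ and $I_3$, and on the event \eqref{eq:slope}, $A_1$ is a centered sum of independent terms. By \eqref{eq:maxw}, its variance is at most
\begin{align*}
4\int\sum_{i\in I_1}w_i(t(y))^2f(y|X_i)\,dy\le Cr^2\int\bar f/M .
\end{align*}
By \eqref{eq:W}, this has expectation $O(r^2)$.

The other two terms are bounded without restricting to \eqref{eq:slope}. Given $I_3$, the term $A_2$ is a centered sum of at most $Cn\rho^d$ independent terms indexed by $I_2$. Before centering, the $i$th term is bounded by $C/(n\rho^{d+1})$ times the average of $t+W$ over the cell of $Y_i$. Jensen's inequality, the bound $L$ on the density, and $t\le\rho$ give
\begin{align*}
\E A_2^2\le\frac{C}{n\rho^{d+2}}\int\E(t+W)^2\le\frac{C}{n\rho^d}\le\frac{C}{nr^{d/2}}\le Cr^2 .
\end{align*}
Finally, by \eqref{eq:fbar} and $\rho t\le r$,
\begin{align*}
\bar f(1-\bar\Delta)-f=\tau^\top\nabla f\,(1-\bar f/M)+O(r)+O(\rho t\bar f/M)=O(W+r).
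\end{align*}
So $\E A_3^2\le Cr^2$.

Normalizing a nonnegative measure $T$ changes $\int g\,dT$ by at most $|\int dT-1|$. This is the error already bounded, for $g=1$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clip}]
Condition on covariates in the event of Lemma \ref{lm:llr}. Here $nH^{d+2\gamma}=H^{-3}$. So $\hat f=f+Z+O(H^2)$, where $\E Z=0$ and $\E Z^2\le C(f+H)H^3$. Therefore
\begin{align*}
2\,\E(f+Z)_-=\E|f+Z|-f\le\big(f^2+CfH^3+CH^4\big)^{1/2}-f\le CH^2 .
\end{align*}
Thus $\int g\hat f_+$ has bias $O(H^2)$. Changing $Y_i$ changes this integral by at most $C|\bm a_i|$. By the Efron--Stein inequality, its variance is at most $C/(nH^d)=CH^{3+2\gamma}\le CH^4$. Normalization is handled as in the previous proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:linear}]
Take $g(y)=\cos(2\pi y_1)$ and $f(y|u)=1+\ell(u)g(y)$. The conditional mean squared error is at least $c(\sum_iw_i\ell(X_i))^2+c\sum_iw_i^2$. Let $s=n^{-2/(d+k+4)}$. By \eqref{eq:ell} and Markov's inequality, with probability at least $1/2$ there are at most $C/s^2$ indices with $\ell(X_i)\le s$. If these carry at least half of the weight, then $\sum_iw_i^2\ge cs^2$. Otherwise $\sum_iw_i\ell(X_i)\ge s/2$.
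\end{proof}

\section{Preliminary Results on Weights and Rates}\label{sec:prelim}

\begin{lemma}\label{lm:llr}
Let $cn^{-1/(d+4)}\le H\le1$ and $N=nH^{d+2\gamma}$. On an event that depends only on the covariates and has probability $1-O(n^{-2})$, at most $CnH^d$ of the $\bm a_i$ are nonzero, and $|\bm a_i|\le C/(nH^d)$. Given covariates in this event, the sum in \eqref{eq:llr} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Its mean is $(f(y|x),H\nabla_xf(y|x)^\top)^\top+O(H^2)$.
\item Its $i$th term is bounded by $C/N$, and vanishes unless $|X_i-x|\le H$ and $Y_i$ is in the cell of $y$.
\item Each coordinate has variance at most $C(f(y|x)+H)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $\X\cap B(x,H)$ contains a ball of radius $cH$. So the eigenvalues of $H^{-d}\E\bm\xi_i\bm\xi_i^\top$ lie in $[c,C]$, as in \cite{fg} and Lemma 1 of \cite{xie}. Bernstein's inequality for the entries of $\sum_i\bm\xi_i\bm\xi_i^\top$ gives the first assertion.

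The kernel $G$ is bounded by $C\eta^{-q}$, vanishes across cells, and reproduces affine functions. This gives (ii). It also gives $\int G(y,y')f(y'|u)dy'=f(y|u)+O(\eta^\beta)$. Taylor's theorem in $u$ and the identity $\sum_i\bm a_i\bm\xi_i^\top=I$ then give (i). Since $\beta\le2$, we have $\eta^{\min(\beta,1)}\le H$. So $f(y'|u)\le f(y|x)+CH$ for $y'$ in the cell of $y$ and $|u-x|\le H$. Together with (ii), this gives (iii).
\end{proof}

\begin{lemma}\label{lm:weights}
Suppose $nV(x,t_0,\sqrt r)\ge n^c$. With probability $1-O(n^{-2})$, for all $t\ge t_0$ the constraints \eqref{eq:lp} are feasible and $\max_iw_i(t)\le C/(nV(x,t,\sqrt r))$.
\end{lemma}

\begin{proof}
We use the relative deviation inequality of Vapnik and Chervonenkis, in the form given by \cite{ast}. For a class of sets of VC dimension at most $d+1$, a law $\mathbb P$ and its empirical measure $\mathbb P_n$, the probability that $\mathbb P(S)-\mathbb P_n(S)>s\sqrt{\mathbb P(S)}$ for some $S$ in the class is at most $4(2n+1)^{d+1}e^{-ns^2/4}$.

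Apply this to the intersections of half-spaces with $B(x,\sqrt r)$, taking $s^2=V(x,t_0,\sqrt r)/(4C_X)$. With the required probability, each cap of depth $t\ge t_0$ contains at least $N_t=nV(x,t,\sqrt r)/(2C_X)$ covariates.

Let $Z$ be the set of vectors $\sum_iw_i(X_i-x)$, where $w$ satisfies the first three constraints in \eqref{eq:lp} and $\max_iw_i\le1/N_t$. This set is compact and convex. For each unit vector $v$, uniform weights on the corresponding cap give a point $z\in Z$ with $v^\top z\ge-t$. Let $z_0$ be the point of $Z$ nearest to the origin. If $|z_0|>t$, then $v=-z_0/|z_0|$ satisfies $v^\top z\le-|z_0|<-t$ on all of $Z$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:rn}
Let $\gamma>2$ and $\rho=(r/n)^{1/D}$. If $r=n^{-\alpha_k^+}$, or if $r=r_n(x)$ for any $x\in\X$, then $r\ge cn^{-2/(d+4)}$ and $r/\rho^2\le n^{-c}$. Moreover, (N$_k$) implies $r_n(x)\ge cn^{-\alpha_k^+}$, and (V$_k$) implies $r_n(x)\le Cn^{-\alpha_k^+}$.
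\end{lemma}

\begin{proof}
The value $r=n^{-\alpha_k^+}$ solves $nr^2(r/\rho)^kr^{(d-k)/2}=1$. Since $D>d+6$, direct calculation gives $2/(D-2)<\alpha_k^+\le2/(d+4)$. Because $r/\rho^2=(r^{D-2}n^2)^{1/D}$, the first two claims hold for any constant multiple of this $r$. In particular $r\le r/\rho\le\sqrt r$ for such multiples.

By (V$_k$), the left side of \eqref{eq:rn} exceeds one at a large multiple. By (N$_k$) and Lemma \ref{lm:geom}(ii), it is below one at a small multiple. This proves the last sentence. Finally, (N$_0$) and (V$_d$) hold uniformly over $\X$, which gives the first two claims for $r_n(x)$.
\end{proof}

\begin{lemma}\label{lm:signs}
Let $b_1,\dots,b_K$ take values in $[0,1]$ and have disjoint supports. If $\hat P$ has risk $\cR$ at $x$ over a class containing $f$, then
\begin{align*}
\Big(\E_f\sum_j\Big(\int b_j\,d\hat P\Big)^2\Big)^{1/2}\le\cR+\Big(\sum_j\Big(\int b_j(y)f(y|x)\,dy\Big)^2\Big)^{1/2}.
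\end{align*}
\end{lemma}

\begin{proof}
Apply the risk bound to $g=\sum_j\pm b_j$ and average the squared error over all choices of signs. This gives $\E_f\sum_j(\int b_j\,d\hat P-\int b_jf(\cdot|x))^2\le\cR^2$. The triangle inequality finishes the proof.
\end{proof}

\end{document}
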